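# Hedging Uncertain Prices: A Square-Root Threshold for Stochastic Shortest Paths and Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage stochastic shortest paths and rooted Steiner trees in undirected graphs, with an explicit list of scenarios in which every edge may change its price differently. The *spread* κ of an instance is the largest ratio between the inflation factors of two edges in the same scenario. We give a 14√κ-approximation algorithm for both problems. This is optimal up to a constant factor: for every fixed κ ≥ 441, any ratio below ⌊√κ⌋/20 is NP-hard to achieve, even for paths. Hardness within κ^{1/2−ε} persists on instances whose spread is polynomially large.

With no bound on the spread, we show that the path problem on n vertices is NP-hard to approximate within n^{1/10−ε}. The same holds for two-stage assignment and for undirected bulk-robust paths. These polynomial lower bounds use neither the PCP theorem nor any conjecture about Label Cover.

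## 1. Introduction

A planner who reserves network capacity in advance knows neither where demand will appear nor what capacity will later cost. Approximation algorithms handle the first uncertainty well. Constant ratios are known for two-stage shortest paths and Steiner trees, provided that in each scenario all prices change by a common factor. Real prices need not move together. A strike or a fuel shortage affects some routes and spares others.

Ravi and Sinha [20] introduced the *stochastic metric shortest paths* problem to model this situation. They observed that an optimal first-stage purchase can be disconnected, and gave a polylogarithmic approximation under the additional requirement that it be a tree. They left the unrestricted problem open. It is a natural test of their general finding that stochastic problems tend to be about as approximable as deterministic ones.

We determine how the approximability of this problem, and of its Steiner tree generalization, deteriorates as prices cease to move together. If relative prices change by a factor of at most κ, the best ratio is of order √κ. If they may change arbitrarily, then even a single path between two known vertices is NP-hard to approximate within a polynomial factor.

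## 2. Background

### 2.1. Two-stage model with stochastic costs

We are given a connected undirected graph $G=(V,E)$ on $n$ vertices, a source $s$, and positive first-stage costs $c_e$. There are $m$ explicitly listed scenarios. Scenario $k$ has a probability $p_k$, a nonempty terminal set $D_k\subseteq V$, and positive costs $c^k_e$.

A solution consists of a first-stage edge set $F$ and recourse sets $R_k$ such that $F\cup R_k$ connects $D_k$ to $s$. Its cost is

$$c(F)+\sum_{k=1}^m p_k\,c^k(R_k).$$

We call this the *stochastic metric Steiner tree* problem (SMST). The case $D_k=\{t_k\}$ is the stochastic metric shortest paths problem (SMSP) of [20].

### 2.2. Spread

The *spread* of an instance is the least $\kappa\ge1$ for which there are numbers $f_k>0$ with

$$f_k\,c_e\le c^k_e\le\kappa f_k\,c_e\qquad\text{for all }e\text{ and }k. \tag{1}$$

We take $f_k=\min_e c^k_e/c_e$. These factors are unrestricted, so the spread measures only changes in relative prices. Proportional inflation is the case $\kappa=1$.

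### 2.3. Literature review

For $\kappa=1$, constant ratios were obtained for paths in [20] and for Steiner trees by Gupta, Ravi and Sinha [15]. Sampling and LP rounding have since been applied to many two-stage problems [4, 14, 23]. Treating the costs in (1) as proportional gives a ratio of $O(\kappa)$. We know of no better published bound in terms of $\kappa$ alone.

For arbitrary scenario costs, [20] gives a ratio of $O(\log^2n\log m)$ against the best solution whose first stage is a tree. Spanning trees admit a logarithmic ratio [6]. Gupta, Hajiaghayi and Kumar [12] give a polylogarithmic ratio for Steiner trees when all scenarios share one second-stage cost function. They also show that scenario-dependent costs make the Steiner tree problem as hard as Label Cover. This is the closest earlier lower bound. It excludes ratios $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms.

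Polynomial NP-hardness of Label Cover would follow from the projection games conjecture [19], which to our knowledge is open. Polynomial lower bounds for related covering problems have been derived from average-case conjectures; see, for example, [5].

Goerigk, Kasperski and Zieliński [10] show that a directed two-stage path problem is not approximable at all if every reserved arc must lie on the final simple path. Here, as in [20], reserved edges may go unused.

### 2.4. Our results

Figure 1 summarizes our results. All lower bounds are NP-hardness results, and $\varepsilon>0$ is any constant. Hardness for SMSP also applies to SMST.

| Problem | Spread | Approximation | Hardness |
|---|---|---|---|
| SMSP, SMST | fixed $\kappa\ge441$ | $14\sqrt\kappa$ (Thm. 1) | below $\lfloor\sqrt\kappa\rfloor/20$ (Thm. 2) |
| SMSP, SMST | $\kappa\ge(nm)^{1/50}$ | $14\sqrt\kappa$ (Thm. 1) | $\kappa^{1/2-\varepsilon}$ (Thm. 3) |
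| SMSP | arbitrary | $n-1$ (elementary) | $n^{1/10-\varepsilon}$ (Thm. 4) |
| Two-stage assignment, bulk-robust path | – | – | $n^{1/10-\varepsilon}$ (Thm. 5) |

**Fig. 1.** Summary of results. Theorem 1 holds for every $\kappa\ge1$.

Our algorithm always buys a tree in the first stage, so it also determines the price of the tree requirement in [20]. The four-edge example there has spread $M^2$, and the requirement raises its cost from 4 to at least $M$. By Theorem 1, no instance is worse by more than a constant factor.

We use several established ideas. The algorithm samples scenarios as in [13, 14] and grows moats as in [2, 9]. Its new step attaches individual vertices to the sampled tree, with probabilities inversely proportional to their distance from it. Section 4 uses the standard representation of a Label Cover constraint by paths [7].

Section 5 uses algebraic fingerprints [16], a product test in the manner of [3], and an inclusion–exclusion bound from list decoding [11]. Gaps have previously been created without PCPs in other settings [18, 24]. What makes our reduction work is that each purchased edge exposes one fingerprint while concealing the others.

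## 3. Steiner trees

**Motivation.** An optimal solution may buy many isolated edges that are likely to become expensive. Choosing such edges consistently is hard, so we do not attempt it. Instead we connect the source to a sparse random set of vertices in the places where the linear program buys edges. A scenario that would need many of those edges soon meets one of these vertices.

**Linear program.** Let $\delta(S)$ be the set of edges leaving $S$. We use the relaxation

$$
\begin{aligned}
\min\quad & \sum_e c_ex_e+\sum_k p_k\sum_e c^k_ey^k_e && (LP_{SMST})\\
\text{s.t.}\quad & \sum_{e\in\delta(S)}(x_e+y^k_e)\ge1 && \forall k,\ \forall S\subseteq V\setminus\{s\}\text{ with }S\cap D_k\neq\emptyset,\\
& x,y\ge0 .
\end{aligned}
$$

It can be solved in polynomial time, since separation is a minimum cut problem. For an optimal solution write $Z_1=c(x)$ and $Z_2=\sum_kp_kc^k(y^k)$, where $c(x)=\sum_ec_ex_e$.

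We need one classical fact [2, 9]. Suppose that $z\ge0$ puts weight at least 1 on every cut separating a vertex of a set $D$ from $s$. Then a tree containing $D\cup\{s\}$, of cost at most $2c(z)$, can be found in polynomial time.

**Algorithm.** Put $\gamma=\sqrt\kappa$.

1. Solve $LP_{SMST}$. Let $\nu(v)=\sum_{e\ni v}c_ex_e$, so that $\sum_v\nu(v)=2Z_1$.
2. Select each scenario $k$ independently with probability $\alpha_k=\min\{1,\gamma p_kf_k\}$. Let $X$ be the selected set. Build a tree $T_0$ containing $s$ and all terminals of scenarios in $X$, with
$$c(T_0)\le2c(x)+2\sum_{k\in X}c(y^k). \tag{2}$$
3. Let $\rho(v)$ be the $c$-distance from $v$ to $T_0$. *Mark* each vertex independently with probability
$$\pi_v=\min\{1,\ 2\gamma\,\nu(v)/\rho(v)\},$$
taking $\pi_v=1$ on $T_0$. Buy $T_0$ and a shortest path to $T_0$ from each marked vertex. Take these paths from one shortest-path forest, so that the purchase is a tree.
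4. In scenario $k$, connect every terminal to a marked vertex by the following procedure.

**The recourse procedure.** Fix $k$, and give edge $e$ the length $\ell_e=\max\{c^k_e,\gamma f_kc_e\}$. By (1),

$$c^k_e\le\ell_e\le\gamma c^k_e,\qquad \gamma f_kc_e\le\ell_e\le\gamma^2f_kc_e. \tag{3}$$

Let $\tau(v)$ be the $\ell$-distance from $D_k$ to $v$. Give the edge $e=uv$ the *time*

$$\tau(e)=\ell_e+\min\{\tau(u),\tau(v)\},$$

which is at least $\max\{\tau(u),\tau(v)\}$. Starting from the empty graph on $V$, insert the edges in order of time, breaking ties in a fixed way. A component containing a terminal is a *moat*. This process does not depend on the marks.

A nonterminal $v$ stays isolated until time $\tau(v)$. The first edge $uv$ inserted at $v$ satisfies $\tau(v)=\tau(u)+\ell_{uv}$. By induction, $u$ already belongs to a moat. Let $S_v$ be the vertex set of that moat just before $v$ joins it, and put $S_v=\emptyset$ for terminals. Following these first edges backwards gives a path $P(v)$ of length $\tau(v)$ from $v$ to a terminal of its moat.

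Call a moat *live* if it contains no marked vertex. The number of live moats never increases. It drops by one in exactly two situations, and only then do we buy edges.

- If a marked isolated vertex $v$ joins a live moat, we buy $P(v)$.
- If an edge $uv$ merges two moats, at least one of them live, we buy $uv$, $P(u)$ and $P(v)$.

Let $N(r)$ be the number of live moats at time $r$, and put $Y_k=\int_0^\infty N(r)\,dr$. Since $s$ is marked, $N(r)$ eventually vanishes. Thus $Y_k$ is also the sum of the times at which the drops occur.

**Lemma 1.** *The procedure connects every terminal to a marked vertex, at $c^k$-cost at most $2Y_k$.*

*Proof.* The purchases maintain two invariants. The terminals of a live moat are connected to one another, and each terminal of any other moat is connected to a marked vertex. At the end no moat is live.

A drop at time $r$ buys length either $\tau(v)=r$ or at most $\ell_{uv}+\tau(u)+\tau(v)\le2r$. Sum over the drops and use $c^k\le\ell$. ∎

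Call $v$ *remote* for scenario $k$ if $\rho(v)$ exceeds the $c$-distance from $v$ to $D_k$.

**Lemma 2.** *For every outcome of Step 2, the expectation over the marks satisfies*

$$\mathbb E[Y_k]\le4\gamma\,c^k(y^k)+2\gamma^2f_k\sum_{v\text{ remote for }k}\nu(v).$$

*Proof.* Let $a_v$ be the probability that $S_v$ contains no marked vertex. This event is independent of the mark of $v$. If it occurs and a nonterminal $v$ is marked, then the arrival of $v$ causes a drop at time $\tau(v)$. Terminals have $\tau(v)=0$. Hence

$$\mathbb E[Y_k]\ge\sum_v a_v\pi_v\,\tau(v). \tag{4}$$

For an upper bound, note that a live moat contains a terminal and excludes $s$. The constraints of $LP_{SMST}$ therefore give

$$N(r)\le\sum_{S\text{ live at time }r}\ \sum_{v\in S}\ \sum_{e\in\delta(S),\,e\ni v}(x_e+y^k_e).$$

A pair $(v,e)$ contributes only between times $\tau(v)$ and $\tau(e)$, an interval of length at most $\ell_e$. It contributes only if $S_v\cup\{v\}$ has no marked vertex. Integrating and using (3), we obtain

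$$\mathbb E[Y_k]\le2\gamma\,c^k(y^k)+\sum_v a_v(1-\pi_v)\,\gamma^2f_k\,\nu(v). \tag{5}$$

Suppose $v$ is not remote. Then $\gamma f_k\rho(v)\le\tau(v)$ by (3). If $\pi_v=1$, its term in (5) is zero. Otherwise

$$\gamma^2f_k\,\nu(v)=\tfrac12\pi_v\,\gamma f_k\rho(v)\le\tfrac12\pi_v\,\tau(v).$$

By (4), the vertices that are not remote contribute at most $\frac12\mathbb E[Y_k]$ to (5). Rearranging proves the lemma. ∎

For each vertex $v$, order the scenarios by increasing $c$-distance from $v$ to $D_k$, breaking ties in a fixed way. Let $I_{vk}$ indicate that neither $k$ nor any earlier scenario in this order was selected. If $v$ is remote for $k$, then $I_{vk}=1$.

**Lemma 3.** *For every $v$, we have $\mathbb E\big[\sum_kp_kf_kI_{vk}\big]\le1/\gamma$.*

*Proof.* Number the scenarios in the order belonging to $v$. If $\alpha_k=1$ then $I_{vk}=0$, and otherwise $p_kf_k=\alpha_k/\gamma$. So the expectation is at most

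$$\frac1\gamma\sum_k\alpha_k\prod_{j<k}(1-\alpha_j)\le\frac1\gamma. \qquad ∎$$

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given an SMST instance of spread $\kappa$, finds a solution of cost at most $14\sqrt\kappa$ times the value of $LP_{SMST}$. Its first stage is a tree containing $s$.*

*Proof.* By Lemma 1, the solution is feasible and costs at most

$$\Phi=c(T_0)+\sum_{v\text{ marked}}\rho(v)+2\sum_kp_kY_k.$$

We have $\sum_v\pi_v\rho(v)\le4\gamma Z_1$. By (2) and Lemma 2, the expectation of $\Phi$ given $X$ is at most

$$\Psi(X)=2Z_1+2\sum_{k\in X}c(y^k)+4\gamma Z_1+8\gamma Z_2+4\gamma^2\sum_v\nu(v)\sum_kp_kf_kI_{vk}.$$

By (1), $\sum_k\alpha_kc(y^k)\le\gamma Z_2$. Together with Lemma 3, this gives

$$\mathbb E[\Psi]\le(2+12\gamma)Z_1+10\gamma Z_2\le14\gamma(Z_1+Z_2).$$

It remains to remove the randomness. The function $\Psi$ is a weighted sum of polynomially many products of independent indicators, so its conditional expectations are computable. We fix the selections one at a time without increasing the conditional expectation.

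Once $X$ is fixed, $\Phi$ has the same form as a function of the marks. Indeed, $Y_k$ is the total lifetime of the unmarked sets among the at most $2n$ vertex sets that ever form a moat. We fix the marks in the same way. All arithmetic takes place in $\mathbb Q(\sqrt\kappa)$. ∎

## 4. Shortest paths with fixed spread

### 4.1. Link systems

All our reductions pass through one structure. A *link system* consists of:

- a vertex set with a source $s$;
- a set of vertex-disjoint edges called *links*, each with a tail and a head;
- equally likely scenarios, where scenario $k$ has a sink $t_k$ and a partition of the vertices into *blocks*.

Sinks need not be distinct, and neither the source nor a sink is an end of a link. For a set $F$ of links, let $\mathrm{Reach}_k(F)$ be the set of vertices reachable from $t_k$ by moving inside blocks and crossing links of $F$ in either direction.

The system is *$(K,J)$-complete* if some set $F$ of at most $K$ links provides, in every scenario, a path from $t_k$ to $s$. The path must cross its links from tail to head and make at most $J$ moves inside blocks.

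The system is *$(A,B)$-sound* if, for every set $F$ of at most $A$ links and every set $U$ of at most $B$ vertices, at least a quarter of the scenarios satisfy

$$\mathrm{Reach}_k(F)\cap(U\cup\{s\})=\emptyset.$$

The set $U$ accounts for shortcuts such as those bought in Step 3 of our algorithm.

**Lemma 4.** *Given a link system, an integer $\theta\ge1$ and a rational $B>0$, one can construct in polynomial time an SMSP instance of spread at most $\theta^2$ such that:*

*(i) if the system is $(K,J)$-complete, the optimum is at most $K+2JB$;*

*(ii) if the system is $(\theta B/2,\,B)$-sound, the optimum is at least $\theta B/2$.*

*Proof.* Use the complete graph. Put $c_e=1$ on links and $c_e=\theta$ elsewhere, and let $f=2B/\theta$. In scenario $k$, an edge inside a block costs $fc_e$, and every other edge costs $\theta^2fc_e$. Each move inside a block costs at most $f\theta=2B$, which proves (i).

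For (ii), suppose that a solution costs less than $\theta B/2$. In the first stage it buys a set $F$ of fewer than $\theta B/2$ links, and fewer than $B/2$ other edges. Let $U$ consist of the ends of those other edges.

In at least a quarter of the scenarios, $\mathrm{Reach}_k(F)$ avoids $U\cup\{s\}$. The path from $t_k$ to $s$ must then leave this set. It does so on an edge that was not bought in the first stage and does not lie inside a block. That edge costs at least $\theta^2f=2\theta B$. The expected recourse is thus at least $\theta B/2$, a contradiction. ∎

### 4.2. Hardness

A Label Cover instance consists of a bipartite graph with sides $V_1,V_2$, label sets $\Sigma_1,\Sigma_2$, and a map $g_{uv}:\Sigma_1\to\Sigma_2$ for each edge $uv$. A labeling satisfies $uv$ if $g_{uv}$ sends the label of $u$ to the label of $v$. For every fixed $\eta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most an $\eta$ fraction can. This holds for biregular graphs and label sets of constant size [3, 8, 21].

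We may assume that the graph is regular and that $|V_1|=|V_2|=N$. To arrange this, replace each vertex by as many copies as the opposite side has vertices, and each edge by all edges between the corresponding copies. Choosing one copy of each vertex at random shows that the optimal fraction does not change.

**Theorem 2.** *For every fixed $\kappa\ge441$, it is NP-hard to approximate SMSP on instances of spread at most $\kappa$ within any factor smaller than $\lfloor\sqrt\kappa\rfloor/20$.*

*Proof.* Put $\theta=\lfloor\sqrt\kappa\rfloor$ and $\eta=1/(32\theta^2)$. Create a link $(w,i)$ for each Label Cover vertex $w$ and each of its labels $i$. Each edge $uv$ is a scenario with its own sink $t_{uv}$. Its blocks are the following, with all remaining vertices as singletons:

- $t_{uv}$ together with the tails of the links of $u$;
- for each $j\in\Sigma_2$, the tail of $(v,j)$ together with the heads of all $(u,i)$ such that $g_{uv}(i)=j$;
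- $s$ together with the heads of the links of $v$.

Then $s\in\mathrm{Reach}_{uv}(F)$ exactly when $F$ contains both $(u,i)$ and $(v,g_{uv}(i))$ for some $i$. In that case call $uv$ *served*. A labeling that satisfies all edges makes the system $(2N,3)$-complete.

Suppose that no labeling satisfies more than an $\eta$ fraction, and let $|F|\le\theta N/4$ and $|U|\le N/2$. At most $N/8$ Label Cover vertices have more than $2\theta$ links in $F$. They meet at most $1/8$ of the edges. Label every other vertex by a random one of its links in $F$, or arbitrarily if it has none. Each served edge between two such vertices is satisfied with probability at least $1/(4\theta^2)$. So the fraction of served edges is at most $1/8+4\theta^2\eta=1/4$.

The set $\mathrm{Reach}_{uv}(F)$ can contain only $s$, $t_{uv}$ and ends of links of $u$ and $v$. Each vertex other than $s$ therefore lies in it in at most a $1/N$ fraction of the scenarios. Hence $U\setminus\{s\}$ is met in at most half of them, and the system is $(\theta N/4,\,N/2)$-sound.

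By Lemma 4 with $B=N/2$, the optimum is at most $5N$ in the first case and at least $\theta N/4$ in the second. ∎

## 5. Shortest paths with large spread

**Motivation.** To carry Theorem 2 to polynomially large $\kappa$ by the same proof, we would need Label Cover with polynomially small $\eta$. We replace Label Cover by a direct construction that uses long paths.

A path writes down a vector one coordinate at a time and carries only a few random fingerprints of it. After each step it crosses three links. Each link exposes one fingerprint and conceals the rest behind a random shift. A cheap purchase can favor only a few vectors, and any other vector is very unlikely to pass all three links.

### 5.1. Algebraic encoding

We reduce from Positive One-in-Three SAT, which is NP-complete [22]. There are $N$ Boolean variables and clauses $C_1,\dots,C_M$, each a set of three variables. The formula is *satisfiable* if some assignment makes exactly one variable in each clause true.

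Put $a_i=i+2Ni^2$ for $1\le i\le N$. The sums $a_i+a_j$ with $i\le j$ are distinct. Indeed, the residue modulo $2N$ determines $i+j$, after which the sum determines $i^2+j^2$. Let

$$d=N(N+1)/2,\qquad \Delta=2a_N+M.$$

Let $\mathbb F$ be the field of prime order $q\ge5$, with $q$ to be chosen later. For $z=(z_{ij})_{i\le j}\in\mathbb F^d$, define the polynomials

$$
\begin{aligned}
P_z&=\sum_i z_{ii}X^{a_i},\qquad\qquad R=\sum_{l=1}^M X^{2a_N+l},\\
Q_z&=\sum_i z_{ii}X^{2a_i}+2\sum_{i<j}z_{ij}X^{a_i+a_j}+\sum_{l=1}^M\Big(\sum_{i\in C_l}z_{ii}\Big)X^{2a_N+l}.
\end{aligned}
$$

Both $P_z$ and $Q_z$ are linear in $z$, and $z\mapsto Q_z$ is injective. The polynomials $Q_z$, $P_z^2$ and $R$ have degree at most $\Delta$.

**Lemma 5.** *If the formula is satisfiable, then $Q_z=P_z^2+R$ for some $z\in\{0,1\}^d$. Otherwise this identity fails for every $z\in\mathbb F^d$.*

*Proof.* Comparing coefficients, the identity says that $z_{ii}=z_{ii}^2$, that $z_{ij}=z_{ii}z_{jj}$, and that $\sum_{i\in C_l}z_{ii}=1$ for every $l$. Since $q\ge5$, a sum of three bits equals 1 in $\mathbb F$ exactly when it does in the integers. ∎

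The second assertion covers all of $\mathbb F^d$. This matters because a path in an undirected graph can move backwards and so produce vectors that are not Boolean.

### 5.2. Construction

Number the coordinates of $\mathbb F^d$ from 1 to $d$, and let $u_1,\dots,u_d$ be the unit vectors. There are $6dq^5$ links, one for each tuple

$$(i,b,j,r,v,w)\in\{1,\dots,d\}\times\{0,1\}\times\{1,2,3\}\times\mathbb F\times\mathbb F\times\mathbb F^3 .$$

There are $q^{12}$ scenarios $\omega=(r_1,r_2,r_3,\sigma_1,\sigma_2,\sigma_3)$, where $r_j\in\mathbb F$ and $\sigma_j\in\mathbb F^3$. Scenario $\omega$ has a sink $t_\omega$ and defines the linear map

$$\varphi(z)=\big(Q_z(r_1),\,Q_z(r_2),\,Q_z(r_3),\,P_z(r_1)\big)\in\mathbb F^4 .$$

To describe its blocks, we arrange some of the links into an auxiliary graph $H_\omega$. This graph has a *junction* $(i,y)$ for each $0\le i\le d$ and $y\in\mathbb F^4$. For each $i\ge1$, $b\in\{0,1\}$ and $y\in\mathbb F^4$, it has a *segment*. This is a path of three edges, with two inner nodes of its own, from $(i-1,\ y-b\varphi(u_i))$ to $(i,y)$. The $j$-th edge of the segment is the link

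$$(i,\ b,\ j,\ r_j,\ y_j,\ y_{-j}+\sigma_j),$$

with its tail first. Here $y_{-j}$ is $y$ with its $j$-th coordinate deleted. Given $\omega$, this tuple determines $y$, so no link is used twice.

A junction $(d,y)$ is *accepting* if $y_1=y_4^2+R(r_1)$. The blocks of $\omega$ are formed as follows.

- The link ends placed at one node of $H_\omega$ form a block.
- The sink $t_\omega$ is added to the block of $(0,0)$.
- The blocks of all accepting junctions are merged, and $s$ is added to them.
- All remaining vertices are singletons.

**Lemma 6.** *If the formula is satisfiable, the system is $(3dq^4,\ 3d+1)$-complete.*

*Proof.* Take $z\in\{0,1\}^d$ from Lemma 5, and put $z^{(i)}=\sum_{l\le i}z_lu_l$. Let $F$ consist of the $3dq^4$ links

$$(i,\ z_i,\ j,\ r,\ Q_{z^{(i)}}(r),\ w)\qquad\text{for all } i,j,r,w.$$

In every scenario, consecutive junctions $(i,\varphi(z^{(i)}))$ are joined by a segment contained in $F$. The first of these junctions is $(0,0)$, and the last is accepting. ∎

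### 5.3. Analysis

Define a graph $\Gamma$, which does not depend on the scenario and is used only in the analysis. Its nodes are the pairs $(i,z)$ with $0\le i\le d$ and $z\in\mathbb F^d$. For $i\ge1$ and $b\in\{0,1\}$, the edge $(i,b,z)$ joins $(i-1,z-bu_i)$ to $(i,z)$. Every node has degree at most 4.

In scenario $\omega$, map the node $(i,z)$ to the junction $(i,\varphi(z))$, and the edge $(i,b,z)$ to the segment indexed by $(i,b,\varphi(z))$. By linearity, this respects endpoints. It also maps the edges at a node onto the segments at its image.

For a set $F$ of links and an edge $g$ of $\Gamma$, let $\mu^F_j(g)$ be the probability over $\omega$ that the $j$-th link of the segment of $g$ lies in $F$. Put $\mu^F=\mu_1^F+\mu_2^F+\mu_3^F$.

**Lemma 7.** *For every set $F$ of links:*

*(i) the segment of $g$ is contained in $F$ with probability at most $(\mu^F(g)/3)^3$;*

*(ii) every set $T$ of edges of $\Gamma$ satisfies*

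$$\sum_{g\in T}\mu^F(g)\le\frac{|F|}{q^4}+\frac{3\Delta}{q}\binom{|T|}{2}.$$

*Proof.* Let $\xi(i,b,j,r,v)$ be the fraction of $w\in\mathbb F^3$ for which $(i,b,j,r,v,w)\in F$. These numbers sum to $|F|/q^3$.

Fix $g=(i,b,z)$ and condition on $r_1,r_2,r_3$. The shifts $\sigma_j$ are independent and uniform. So the three links of the segment lie in $F$ independently, with probabilities $\xi(i,b,j,r_j,Q_z(r_j))$. The $j$-th probability depends only on $r_j$, and the $r_j$ are independent. Hence

$$\mu_j^F(g)=\frac1q\sum_r\xi(i,b,j,r,Q_z(r)),$$

and all three links lie in $F$ with probability $\prod_j\mu_j^F(g)$. The inequality of arithmetic and geometric means gives (i).

For (ii), let $L(i,b,r,v)$ count the edges $(i,b,z)\in T$ with $Q_z(r)=v$. For $0\le\xi\le1$ and every integer $L\ge0$, we have $\xi L\le\xi+\binom L2$. Thus

$$\sum_{g\in T}\mu^F(g)=\frac1q\sum_{i,b,j,r,v}\xi(i,b,j,r,v)\,L(i,b,r,v)\le\frac{|F|}{q^4}+\frac3q\sum_{i,b,r,v}\binom{L(i,b,r,v)}2 .$$

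For $z\ne z'$, the polynomials $Q_z$ and $Q_{z'}$ agree in at most $\Delta$ points. So each pair of edges of $T$ is counted at most $\Delta$ times in the last sum. ∎

**Lemma 8.** *Suppose the formula is unsatisfiable. Let $h\ge1$ be an integer, let $q\ge64\Delta h^4$, and let $|F|\le h^2q^4$. Then there is a set $T$ of at most $32h^3$ edges of $\Gamma$ with the following property. With probability at least $13/16$, the set $\mathrm{Reach}_\omega(F)$ contains only $t_\omega$ and ends of links on the segments of $T$. In particular, it then excludes $s$.*

*Proof.* Call an edge $g$ *heavy* if $\mu^F(g)\ge3/(8h)$, and *light* otherwise. There are fewer than $8h^3$ heavy edges. Otherwise Lemma 7(ii), applied to exactly $8h^3$ of them, would give

$$3h^2\le h^2+\frac{3}{64h^4}\cdot32h^6=\frac52h^2 .$$

Let $W$ be the set of nodes of $\Gamma$ reachable from $(0,0)$ along heavy edges, so that $|W|\le8h^3$. Let $T$ consist of all edges with an end in $W$, so that $|T|\le32h^3$. Neither set depends on $\omega$. We exclude two events.

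- *The segment of some light edge of $T$ is contained in $F$.* By Lemma 7(i), this has probability at most $32h^3/(8h)^3=1/16$.
- *Some node $(d,z)\in W$ maps to an accepting junction.* Then $r_1$ is a root of $Q_z-P_z^2-R$, which is nonzero by Lemma 5. This has probability at most $8h^3\Delta/q\le1/8$.

Suppose neither event occurs. Consider a node of $W$ and a segment at its image. That segment is the image of an edge $g\in T$ at the node. If the segment is contained in $F$, then $g$ is heavy, and so its other end also lies in $W$.

One can pass between junctions only by crossing whole segments. Hence every junction reachable from $(0,0)$ along links of $F$ is the image of a node of $W$, and none is accepting. Every reachable inner node lies on a segment at such a junction. So all links incident with reachable nodes lie on segments of $T$. ∎

### 5.4. Hardness

**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate SMSP within $\kappa^{1/2-\varepsilon}$ on instances whose spread satisfies $\kappa\ge(nm)^{1/50}$.*

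*Proof.* Put $h=(2^{16}d\Delta)^{\lceil1/\varepsilon\rceil}$, and choose a prime $q$ between $2^{15}\Delta h^6$ and $2^{16}\Delta h^6$. Give every scenario its own sink. The system has polynomial size.

We claim that if the formula is unsatisfiable, the system is $(h^2q^4,\ q^4/16)$-sound. Given $F$ and $U$, take $T$ from Lemma 8. Let $F'$ be the set of links with an end in $U$, so that $|F'|\le q^4/16$. By Lemma 7(ii), some segment of $T$ contains a link of $F'$ with probability at most

$$\sum_{g\in T}\mu^{F'}(g)\le\frac1{16}+\frac{3\Delta}{q}\cdot512h^6\le\frac18 .$$

Also $t_\omega\in U$ with probability at most $1/16$. So $\mathrm{Reach}_\omega(F)$ avoids $U\cup\{s\}$ with probability at least $10/16$, which proves the claim.

Apply Lemma 4 with $\theta=32h^2$ and $B=q^4/16$. Both inflation factors occur, so $\kappa=\theta^2$. If the formula is satisfiable, Lemma 6 bounds the optimum by

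$$3dq^4+(3d+1)q^4/8\le4dq^4.$$

Otherwise the optimum is at least $h^2q^4$. The gap is $\sqrt\kappa/(128d)$, which exceeds $\kappa^{1/2-\varepsilon}$.

Finally, $q\le h^7$, $m=q^{12}$ and $n\le2q^{12}$. Hence $nm\le2h^{168}\le\kappa^{50}$. ∎

In these instances every second-stage price is at least its first-stage price, and only two inflation factors are used.

**Theorem 4.** *For every $\varepsilon>0$, it is NP-hard to approximate SMSP with unrestricted spread within $n^{1/10-\varepsilon}$. This holds even with a single sink, at most $n^3$ equally likely scenarios, and every cost function given by distances between points on a line.*

*Proof.* Put $C=128d\Delta$ and $h=C^{\lceil1/\varepsilon\rceil}$. Choose a prime $q$ between $64\Delta h^4$ and $128\Delta h^4$, and let all scenarios share one sink $t$. Then $n=12dq^5+2$ and $m=q^{12}\le n^3$. Write

$$K=3dq^4,\qquad J=3d+1,\qquad A=h^2q^4 .$$

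By Lemmas 6 and 8, the system is $(K,J)$-complete if the formula is satisfiable, and $(A,0)$-sound otherwise.

Use the complete graph. For the first stage, place the vertices on a line so that the ends of each link are at distance 1 and all other pairs are at distance at least $4A$. For each scenario, place the vertices of each block at distinct points of an interval of length $1/J$, with different intervals at least $4A$ apart.

In the complete case the optimum is at most $K+1\le4dq^4$. In the sound case, a solution of cost less than $A$ buys only links in the first stage, and fewer than $A$ of them. It then pays at least $4A$ in a quarter of the scenarios, a contradiction. The gap is therefore at least $h^2/(4d)$.

Since $h^{20}\le n$ and $2n\le C^6h^{20}$, every $n'$ between $n$ and $2n$ satisfies

$$(n')^{1/10-\varepsilon}\le C^{3/5}h^{2}h^{-20\varepsilon}\le h^2/C<h^2/(4d). \tag{6}$$

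Taking $n'=n$ proves the theorem. ∎

**Approximation algorithm.** A polynomial ratio is easy to attain for SMSP. For each value $\lambda$ among the first-stage costs, try a spanning forest of $\{e:c_e\le\lambda\}$ as the first stage, with optimal recourse. Try the empty set as well, and keep the best solution.

Suppose $\lambda$ is the largest cost in an optimal first stage $F^*$. The forest costs at most $(n-1)c(F^*)$ and joins the ends of every edge of $F^*$, so its recourse is no more expensive. The ratio is thus at most $n-1$. Unless P = NP, the best ratio for SMSP is therefore $n^{\Theta(1)}$.

## 6. Assignment and bulk-robust paths

**Problem definitions.** In *two-stage assignment*, edges of a bipartite graph are bought in two stages, at nonnegative costs that depend on the scenario in the second stage. In each scenario the purchased edges must contain a perfect matching, and the expected cost is minimized. Katriel, Kenyon-Mathieu and Upfal [17] studied this problem and proved a logarithmic lower bound.

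In the *bulk-robust path* problem of Adjiashvili, Stiller and Zenklusen [1], we are given a graph with nonnegative costs, vertices $s$ and $t$, and a list of edge sets that may fail. We seek a cheapest subgraph in which $s$ and $t$ remain connected after any one of the listed sets is deleted.

**Theorem 5.** *For every $\varepsilon>0$, two-stage assignment and the undirected bulk-robust path problem are NP-hard to approximate within $n^{1/10-\varepsilon}$, where $n$ is the number of vertices.*

*Proof.* Take the link system from the proof of Theorem 4, with vertex set $V$.

For assignment, use the complete bipartite graph with sides $\{v^+:v\ne s\}$ and $\{v^-:v\ne t\}$. In the first stage, $u^+v^-$ costs 1 if some link has tail $u$ and head $v$. In scenario $\omega$, it costs 0 if $u$ and $v$ lie in one block, including when $u=v$. All other costs are $4A$.

In the complete case, buy the $K$ edges corresponding to $F$. Given the path $t=v_0,\dots,v_l=s$ of a scenario, match each $v_{i-1}^+$ to $v_i^-$, and match $v^+$ to $v^-$ for all vertices off the path. The total cost is at most $K$.

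Conversely, a perfect matching is a bijection from $V\setminus\{s\}$ to $V\setminus\{t\}$. Iterating it from $t$ never repeats a vertex, and so leads to $s$. In the sound case, a solution of cost less than $A$ buys only a set $F$ of fewer than $A$ links in the first stage. It must then pay at least $4A$ whenever $s\notin\mathrm{Reach}_\omega(F)$. This happens in at least a quarter of the scenarios, a contradiction.

For bulk-robust paths, use the complete graph on $V$. Links cost 1 and all other edges cost 0. Scenario $\omega$ deletes every edge that is not a link and joins two different blocks. In the complete case the optimum is at most $K$. In the sound case every feasible solution has more than $A$ links. If there is no feasible solution, which is easy to check, the formula is unsatisfiable.

In both reductions the gap is at least $A/K$, and the number of vertices lies between $|V|$ and $2|V|$. Inequality (6) completes the proof. ∎

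## 7. Conclusion

For two-stage shortest paths and rooted Steiner trees of fixed spread $\kappa$, the best polynomial-time approximation ratio is $\Theta(\sqrt\kappa)$ unless P = NP. The exponent $1/2$ remains correct on instances of polynomially large spread. Without a bound on the spread, shortest paths and assignment are polynomially hard to approximate, although their deterministic versions can be solved exactly.

We do not know the correct exponent of $n$ for SMSP, which lies between $1/10$ and 1. It is also open whether the ratio $O(\sqrt\kappa)$ extends to Steiner forests or to more than two stages.
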